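# Sharp Worst-Case Bounds for a Nonmonotone Trust-Region Method for Generalized Nash Equilibrium Problems with a Relaxed Acceptance Test

Claude

*Autonomous unpublished manuscript*

**Abstract** The projected trust-region method of Tong and Qi, and its nonmonotone version by Galli, Kanzow and Sciandrone, accept a step only if the predicted reduction is at least $\sigma c$, where $c$ is the first-order decrease along a projected gradient step. The latter authors ask whether this test can be relaxed. We replace $\sigma c$ by a nondecreasing function $0\le\phi(c)\le\sigma c$ and show that global convergence survives if and only if $\phi$ is positive. For $\phi(c)=\sigma\min\{c,c^p\}$, fixed finite memory, and uniform bounds on the residual and its derivatives, the worst-case number of iterations needed to reach $\varepsilon$-stationarity is $\Theta(\varepsilon^{-\max\{3,2p\}})$. The order is therefore unchanged exactly for $p\le 3/2$. The unmodified method has complexity $\Theta(\varepsilon^{-3})$ for every memory length, a full power worse than standard trust-region methods. The lower bounds hold for all parameter values and are attained by player-convex two-player games of fixed dimension. We also show that the local superlinear convergence asserted for the test game A11 fails on an open set of starting points.

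**Keywords** Generalized Nash equilibrium problem · Trust-region algorithm · Nonmonotone strategy · Worst-case complexity · Lower bounds

## 1 Introduction

This paper determines how far the convergence theory of a trust-region method for generalized Nash equilibrium problems (GNEPs) can be improved. The method is due to Tong and Qi [15]; see also [12]. It solves a constrained system of equations by minimizing a Gauss–Newton model on the segment between a projected gradient step and a projected trust-region step. Galli, Kanzow and Sciandrone [8] added a nonmonotone rule inspired by Toint [14], proved that all accumulation points are stationary, and applied the method to a smooth reformulation of GNEPs [6].

Besides the usual ratio test, the method contains a test on the predicted reduction. It is reported in [8, Section 6] that omitting this test improves the numerical behaviour, and the question of whether it can be relaxed is left open. We answer this question for all relaxations given by a nondecreasing function $\phi$, as in (6) below.

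- Every positive $\phi$ preserves global convergence. If $\phi$ has a zero, or if the test is omitted, the method can fail on a game that the original method solves from every starting point (Theorems 1 and 4).
- For fixed finite memory and uniformly bounded data, the worst-case iteration count is $\varepsilon^{-3}+1/\phi(\varepsilon^2)$, up to constant factors inside and outside $\phi$ (Corollary 1).
- For the original test, the order $\varepsilon^{-3}$ is sharp for every memory length, including infinite memory (Theorem 2).

We know of no published complexity bound for this method. Tracking the constants in the proof from [8] gives $O(\varepsilon^{-4})$. The customary order is $\varepsilon^{-2}$, which holds for a wide range of radius updates [13], for nonmonotone line searches [5], and for a constrained Levenberg–Marquardt method [10]. Cartis, Gould and Toint [4] showed that the exponent 2 cannot be lowered for steepest descent and Newton's method. We borrow their approach of building a function around a prescribed trajectory, and the resisting oracle of Nemirovski and Yudin [11]. Yuan [16] gave a nonconvergence example for trust-region methods with a weakened ratio test. In our nonconvergence example, every step is very successful for the usual ratio test.

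We also examine the local rate. Projected Levenberg–Marquardt steps converge quadratically under an error bound on a full neighbourhood [9]. That condition is restrictive, and under constrained error bounds the results of [1,2] give linear rates. In [8], superlinear convergence is asserted under the constrained error bound, in particular for the test game A11. Theorem 5 disproves this assertion on that game.

Section 2 states the method and two basic estimates. Section 3 contains the upper bounds, and Section 4 constructs games that attain them. Section 5 treats the local rate, and Section 6 gives some closing remarks.

Notation: $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector, and $P_\Omega$ is the projection onto $\Omega$. Smooth means $C^\infty$. Constants called $\kappa$, and those hidden in $O$ and $\Theta$, depend only on the parameters in (S.0) and on the bound $L$ in (7). Their values may change from one statement to the next.

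## 2 Trust-Region Methods

We consider the problem
$$F(x)=0,\qquad x\in\Omega, \tag{1}$$
with solution set $X^*$.

**Assumption 1** The map $F:\mathbb R^n\to\mathbb R^n$ has a locally Lipschitz Jacobian, $\Omega$ is closed and convex, and $X^*\neq\emptyset$.

The *constrained error bound* holds at $x^*\in X^*$ if
$$\operatorname{dist}(x,X^*)\le \text{const}\cdot\|F(x)\|\quad\text{for all }x\in\Omega\text{ near }x^*. \tag{2}$$
Put $\Psi:=\frac12\|F\|^2$ and $\chi(x):=\|P_\Omega(x-\nabla\Psi(x))-x\|$. A point $x\in\Omega$ is *stationary* if $\chi(x)=0$.

### 2.1 The Method with a Relaxed Test

At a nonstationary iterate $x=x_k$, write $J:=F'(x)$, $g:=\nabla\Psi(x)$, $\chi:=\chi(x)$, and
$$q(s):=g^Ts+\tfrac12\|Js\|^2,\qquad \mu:=C\|F(x)\|,\qquad \gamma:=\min\Big\{1,\frac{\Delta_{\max}}{\|g\|},\frac{\eta\Psi(x)}{\|g\|^2}\Big\}.$$
A *trial* with radius $\Delta$ computes
$$\tau:=\gamma\Delta/\Delta_{\max},\qquad a:=P_\Omega(x-\tau g)-x,\qquad c:=-g^Ta, \tag{3}$$
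$$d:=\operatorname*{argmin}_{\|d\|\le\Delta}\Big(q(d)+\frac\mu2\|d\|^2\Big),\qquad b:=P_\Omega(x+d)-x,\qquad s\in\operatorname*{argmin}_{[a,b]}q . \tag{4}$$
Set $Pred:=q(s)$ and $Ared:=\Psi(x+s)-\Psi(x)$. We write $Pred_i$ for the value of $Pred$ in the trial accepted at iteration $i$.

Given a memory length $W\in\{0,1,\dots,\infty\}$, let $j(k)$ be the largest index that maximizes $\Psi(x_i)$ over $\max\{0,k-W\}\le i\le k$. Define
$$\hat r:=\max\Big\{\frac{Ared}{Pred},\ \frac{\Psi(x_k+s)-\Psi(x_{j(k)})}{Pred+\sum_{i=j(k)}^{k-1}Pred_i}\Big\}. \tag{5}$$
Throughout, $\phi$ is a nondecreasing function on $(0,\infty)$ with $0\le\phi(c)\le\sigma c$. The test under study is
$$Pred<0\quad\text{and}\quad -Pred\ge\phi(c). \tag{6}$$

**Algorithm 1**

(S.0) Fix parameters $0<\alpha_1<1<\alpha_2$, $0<\rho_1<\rho_2<1$, $\eta,\sigma\in(0,1)$, $C>0$, $0<\Delta_{\min}<\Delta_{\max}$ and $\Delta_0\in[\Delta_{\min},\Delta_{\max}]$. Start at $x_0\in\Omega$ with $k:=0$.

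(S.1) If $x_k$ is stationary, stop. Otherwise set $\Delta:=\Delta_k$.

(S.2) Compute the trial (3)–(4). If (6) fails or $\hat r<\rho_1$, replace $\Delta$ by $\alpha_1\Delta$ and repeat (S.2).

(S.3) Set $x_{k+1}:=x_k+s$. If $\hat r\ge\rho_2$, replace $\Delta$ by $\alpha_2\Delta$. Let $\Delta_{k+1}$ be the projection of $\Delta$ onto $[\Delta_{\min},\Delta_{\max}]$. Increase $k$ by one and go to (S.1).

For $\phi(c)=\sigma c$, this is the method of [8]. If also $W=0$, it is the method of [15].

### 2.2 Basic Estimates

Let $\mathcal P(L)$ be the class of instances $(F,\Omega,x_0)$ satisfying Assumption 1 such that, at every $x\in\Omega$ with $\Psi(x)\le\Psi(x_0)$,
$$\|F(x)\|\le L,\quad \|F'(x)\|\le L,\quad \|F'(x')-F'(x)\|\le L\|x'-x\|\ \text{ for } x'\in\Omega,\ \|x'-x\|\le\Delta_{\max}. \tag{7}$$
Let $N(\varepsilon)$ be the first index $k$ with $\chi(x_k)<\varepsilon$. Let $N_{tr}(\varepsilon)$ be the number of trials made before this index is reached.

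The next two lemmas are proved in the appendix. The first is essentially contained in [8,12].

**Lemma 1** *If (7) holds at a nonstationary iterate, then $\gamma\ge1/\kappa$, and every trial satisfies*
$$c\ge\|a\|^2/\tau\ge\tau\chi^2,\qquad -Pred\ge(1-\tau L^2/2)\,c,\qquad |Ared-Pred|\le\kappa\|s\|^2 .$$

**Lemma 2** *There is $\kappa_0>0$ such that, if (7) holds at a nonstationary iterate, every trial with $\Delta\le\kappa_0\chi$ is accepted.*

In particular, Algorithm 1 is well defined. The corresponding argument in [8] guarantees acceptance only for radii of order $\chi^2$.

## 3 Global Convergence and Upper Bounds

The following result is [8, Lemma 2], which remains valid for the relaxed test.

**Lemma 3** *For all $k$, we have $\Psi(x_k)+\rho_1\sum_{i<k}|Pred_i|\le\Psi(x_0)$.*

*Proof* Denote the left-hand side by $Z_k$. In an accepted trial, both denominators in (5) are negative. Hence $\hat r\ge\rho_1$ means that $Z_{k+1}\le Z_k$ or $Z_{k+1}\le Z_{j(k)}$. The claim follows by induction. □

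**Theorem 1** *Let $\phi$ be positive and let $W$ be arbitrary. Under Assumption 1, every accumulation point of $\{x_k\}$ is stationary. On $\mathcal P(L)$, for $0<\varepsilon\le1/2$,*
$$N(\varepsilon)\le\kappa\Big(\frac1{\varepsilon^{3}}+\frac1{\phi(\varepsilon^2/L^2)}\Big),\qquad N_{tr}(\varepsilon)\le\kappa\Big(\frac{\log(1/\varepsilon)}{\varepsilon^{3}}+\frac1{\phi(\varepsilon^2/L^2)}\Big).$$

*Proof* Consider an iterate at which (7) holds and $\chi\ge\varepsilon$. By Lemma 2, the accepted radius is at least $\min\{\Delta_{\min},\alpha_1\kappa_0\varepsilon\}$. Thus the accepted trial has $\tau\ge\varepsilon/\kappa$. We distinguish two cases.

If $\tau\le L^{-2}$, Lemma 1 gives $-Pred\ge\tau\chi^2/2\ge\varepsilon^3/\kappa$. Such an iteration uses $O(\log(1/\varepsilon))$ trials.

If $\tau>L^{-2}$, then $c\ge\varepsilon^2/L^2$, so $-Pred\ge\phi(\varepsilon^2/L^2)$. Since $\Delta\ge\Delta_{\max}/L^2$, such an iteration uses $O(1)$ trials.

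By Lemma 3, the iterates stay in the initial level set and $\sum_i|Pred_i|\le\Psi(x_0)/\rho_1$. This proves both bounds.

Finally, under Assumption 1, (7) holds near any given point with some $L$. If a subsequence converged to a nonstationary point, the two cases would give a common positive lower bound for infinitely many $|Pred_i|$. This is impossible. □

The term $\varepsilon^{-3}$ is caused by the factor $\Delta/\Delta_{\max}$ in (3). It disappears when a step of the classical Cauchy type is used.

**Proposition 1** *Let $\phi$ be positive, and replace $a$ in (3) by $\min\{1,\Delta/\chi\}\big(P_\Omega(x-g)-x\big)$. Then $N(\varepsilon)\le\kappa/\phi(\varepsilon^2/\kappa)$ on $\mathcal P(L)$. For the original test, this bound is $O(\varepsilon^{-2})$.*

*Proof* Now $\|a\|,\|s\|\le\Delta$ and $c\ge\chi\min\{\chi,\Delta\}$. If $\Delta\le\kappa_1\chi$ with $\kappa_1\le1$, then $\Delta^2\le\kappa_1c$. Hence $-Pred\ge(1-L^2\kappa_1/2)c$ and $|Ared-Pred|\le\kappa\kappa_1c$, so the trial is accepted if $\kappa_1$ is small. Since $\chi\le L^2$, every accepted trial therefore has $c\ge\chi^2/\kappa$. Apply (6) and Lemma 3. □

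## 4 Lower Bounds for Generalized Nash Equilibrium Problems

### 4.1 A Family of Games

Suppose player $\nu$ minimizes $\theta_\nu(z)$ over $z^\nu$ subject to $g^\nu(z)\le0$. The reformulation used in [6,8] introduces multipliers $\lambda\ge0$ and slacks $w\ge0$. Its map $F$ consists of the gradients of the players' Lagrangians, the residuals $g^\nu(z)+w^\nu$, and the products $w_i\lambda_i$.

We use two players with variables $y,v\in\mathbb R^4$, and write $(\xi,\zeta):=(y_1,y_2)$. Given smooth maps $E,B:\mathbb R^2\to\mathbb R^4$, the players solve
$$\min_y\ v^Ty,\qquad\qquad \min_v\ E(\xi,\zeta)^Tv\quad\text{s.t.}\quad B(\xi,\zeta)^Tv\le0. \tag{8}$$
This game is player-convex. Its reformulation is
$$F(y,v,\lambda,w)=\big(v,\ G(\xi,\zeta,\lambda),\ B^Tv+w,\ w\lambda\big),\qquad G:=E+\lambda B,\qquad \Omega=\mathbb R^8\times\mathbb R^2_+ .$$
We call $G=0$ on $\mathbb R^2\times\mathbb R_+$ the *reduced problem*.

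**Lemma 4**

*(a) Algorithm 1 never changes $y_3,y_4$. If it starts with $v=0$ and $w=0$, these variables stay zero, and the run coincides with the run on the reduced problem, including the values of $\Psi$ and $\chi$.*

*(b) Every stationary point has $v=0$ and $w=0$, and is stationary for the reduced problem.*

*(c) Start with $v=0$ and $w=0$, and suppose that the reduced problem is solvable. Suppose also that $\|G\|,\lambda\le L'$ on its initial level set, and that $B,B',B'',E',E''$ are bounded by $L'$ within distance $\Delta_{\max}$ of that set. Then the instance lies in $\mathcal P(L)$, where $L$ depends only on $L'$ and $\Delta_{\max}$.*

*Proof* (a) The solution of the subproblem has the form $d=-(J^TJ+\nu I)^{-1}g$ with $\nu\ge\mu$. The columns of $J$ belonging to $y_3,y_4$ vanish. At $v=0$, $w=0$, the components of $F$ other than $G$ vanish together with their derivatives in $(y,\lambda)$, while $G$ does not depend on $(v,w)$. Hence $J^TJ$ is block diagonal, and the $(v,w)$-components of $g$ and $d$ vanish. The projection acts componentwise.

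(b) For fixed $(y,\lambda)$, the function $\Psi-\frac12\|G\|^2$ is a positive definite quadratic form in $(v,w)$. So $-(v,w)$ is a feasible descent direction unless it is zero.

(c) The level set of $\Psi$ projects into that of the reduced problem. On it, $v$ and $B^Tv+w$ are bounded, and hence so is $w$. Now differentiate $F$ twice. □

From now on we work in the variables $(\xi,\zeta,\lambda)$.

### 4.2 A Cubic Lower Bound

In the first construction, the gradient has size $\delta$. For radii above a threshold of order $\delta$, the segment search selects a step along which $\Psi$ actually increases. Just below the threshold it selects the gradient step, whose length is then only of order $\delta^2$.

**Theorem 2** *There are $L_0,\kappa,\varepsilon_0>0$, depending only on the parameters in (S.0), with the following property. Let $0<\varepsilon\le\varepsilon_0$, and suppose that*

*(i) $\phi(c)=\sigma c$ and $W$ is arbitrary, or*

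*(ii) $\phi$ is arbitrary and $W\le1/(\kappa\varepsilon)$.*

*Then some game (8) and starting point give an instance in $\mathcal P(L_0)$ with*
$$N(\varepsilon)\ge\frac1{\kappa\varepsilon^3},\qquad N_{tr}(\varepsilon)\ge\frac{\log(1/\varepsilon)}{\kappa\varepsilon^3}.$$

*Proof* **Step 1: the game.** Put $K:=3\alpha_2\Delta_{\max}/(\sigma\Delta_{\min})$, $r_0:=K/(2C)$, and
$$M:=\begin{pmatrix}1&1&-1\\0&1&-2\end{pmatrix},\qquad A:=M^TM=\begin{pmatrix}1&1&-1\\1&2&-3\\-1&-3&5\end{pmatrix}.$$
The map
$$n(p):=\tfrac1{\sqrt2}\big(\cos\sqrt2p_1,\ \sin\sqrt2p_1,\ \cos\sqrt2p_2,\ \sin\sqrt2p_2\big)^T$$
has the property that $n(p)$ and the two columns of $n'(p)$ are orthonormal. With $p:=(\sqrt K/r_0)M(\xi,\zeta,0)^T$, define
$$r:=r_0-\theta\delta\xi+V(\zeta),\qquad E:=r\,n(p),\qquad B:=\delta\,n(p)+\sqrt K\,n'(p)Me_3 .$$
The small numbers $\theta,\delta>0$ and the smooth function $V$, with $V(0)=0$, are chosen below. We start at the origin. Orthonormality gives
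$$\|G\|^2=(r+\delta\lambda)^2+5K\lambda^2. \tag{9}$$

For a small $\omega\in(0,1/2]$, call a point *flat* if $\lambda=0$, $V'(\zeta)=0$ and $(1-\omega)r_0\le r\le r_0$. At a flat point,
$$g=\delta r(-\theta,0,1)^T,\qquad \chi=\theta\delta r,\qquad \hat A:=J^TJ/K=A+O(\omega+\delta^2).$$
Moreover, $\gamma=1$ if $\delta$ is small.

**Step 2: the subproblem at a flat point.** Measure steps in units of $\ell:=\delta r/K$ and model values in units of $K\ell^2$, and mark scaled quantities by a hat. Then
$$\hat q(\hat s)=-\theta\hat s_1+\hat s_3+\tfrac12\hat s^T\hat A\hat s .$$
The regularization parameter becomes $r/(2r_0)$. The radius becomes $\Lambda r_0/r$, where $\Lambda:=K\Delta/(\delta r_0)$.

Consider first the limiting data $\theta=0$, $\hat A=A$, $r=r_0$. The solution of the subproblem is then $D(\nu)$, where $\nu\ge1/2$ is the least number with $\|D(\nu)\|\le\Lambda$, and
$$D(\nu):=-(A+\nu I)^{-1}e_3=\frac{(1-\nu,\ -2-3\nu,\ -1-3\nu-\nu^2)^T}{\nu(\nu^2+8\nu+6)}.$$
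The norm $\|D(\nu)\|$ is strictly decreasing. Put $\Lambda^*:=\|D(1)\|$. The first component of the solution is positive for $\Lambda>\Lambda^*$ and negative for $\Lambda<\Lambda^*$. We always have $D_1+D_2<0$ and $D_3<0$.

Restrict $\delta$ to a sequence $\{\bar\delta\alpha_1^i:i\in\mathbb N\}$. Then the set
$$\mathcal G:=\big\{K\bar\Delta\alpha_1^i/(\delta r_0):\ \bar\Delta\in\{\Delta_0,\Delta_{\min}\},\ i\in\mathbb Z\big\}$$
does not depend on $\delta$. We choose $\bar\delta$ so that $\Lambda^*\notin\mathcal G$.

For small $\theta$ and $\omega$, the unconstrained minimizer of the scaled subproblem has norm at most 3. Only finitely many elements of $\mathcal G$ lie in $[\alpha_1\Lambda^*,3]$, and the solution of the subproblem depends continuously on its data. Hence there is $m>0$ such that, for all sufficiently small $\theta,\omega,\delta$ and all $\Lambda\in\mathcal G$,
$$\begin{aligned}\Lambda>\Lambda^*&\ \Longrightarrow\ \hat d_1\ge m,\quad \hat d_1+\hat d_2\le0,\quad \hat d_3<0,\\ \alpha_1\Lambda^*\le\Lambda<\Lambda^*&\ \Longrightarrow\ \hat d_1\le-m,\quad \hat d_3<0.\end{aligned} \tag{10}$$
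We call these trials *long* and *short*, respectively.

**Step 3: the segment search.** In both cases, $\hat b=(\hat d_1,\hat d_2,0)^T$ and $\hat a=T\theta e_1$, where $T:=K\Delta/\Delta_{\max}\le K$. Therefore
$$\nabla\hat q(\hat a)^T(\hat b-\hat a)=\theta\big[-\hat d_1+T(\hat d_1+\hat d_2)+\theta T(1-T)+O(\omega+\delta^2)\big]. \tag{11}$$
Fix a sufficiently small $\theta\le m$, and then a sufficiently small $\omega$. The remaining statements hold for all small $\delta$, with positive constants $c_1,c_2,c_3$ independent of $\delta$ and $V$.

For a long trial, (11) is at most $-\theta m/2$. The second derivative of $\hat q$ along the segment is bounded. Thus $\hat s=\hat a+t(\hat b-\hat a)$ with $t$ bounded away from zero. Since $\hat d_2\le-m$, we obtain
$$s_2\le-c_1\delta,\qquad |s_1|\le c_2\delta,\qquad s_3=0. \tag{12}$$

For a short trial, $T=O(\delta)$, so (11) is positive and $s=a=\tau\theta\delta r\,e_1$ with $\tau=O(\delta)$. Both $Pred$ and $Ared$ equal $-c(1+O(\delta))$. Hence a short trial is always accepted. It lowers $r$ by at most $c_3\delta^3$ and gives $\Delta_{k+1}=\Delta_{\min}$.

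Consequently, if $x_k$ is flat and $\Delta_k\in\{\Delta_0,\Delta_{\min}\}$, then iteration $k$ accepts either a long trial or the first short one.

**Step 4: the function $V$.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/3]$ and $\psi=1$ on $[2/3,\infty)$. We construct
$$V(\zeta)=(\theta c_2+1)\delta^2\sum_i\psi\Big(\frac{\zeta^i-\zeta}{c_1\delta}\Big)$$
while running the method. Initially there is one term, with $\zeta^0=0$. Whenever a long trial is accepted, we add a term whose $\zeta^i$ is the $\zeta$-coordinate of the new iterate.

By (12), successive values $\zeta^i$ decrease by at least $c_1\delta$. So $V'$ vanishes at every iterate, and the derivatives of different terms have disjoint supports. Also by (12),
$$\text{every long trial raises } r\text{ by at least }\delta^2. \tag{13}$$

Adding a term does not alter the preceding run. It leaves $G$ unchanged near all iterates generated so far, so the trial steps, their predicted reductions, and the ratios of the accepted trials are unchanged. At a rejected trial point, it can only raise $\Psi=r^2/2$, since $r>0$ there. If that trial failed (6), it still does. Otherwise both denominators in (5) are negative, so $\hat r$ cannot increase.

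**Step 5: the induction.** Put $\bar N:=\lfloor\omega r_0/(c_3\delta^3)\rfloor$. We claim that, for $k\le\bar N$, the point $x_k$ is flat and $\Delta_k\in\{\Delta_0,\Delta_{\min}\}$.

Lemma 3 gives $r\le r_0$, and each iteration lowers $r$ by at most $c_3\delta^3$. It remains to check the radius after an accepted long trial.

In case (i), note that the minimum of $-\theta\hat s_1+\frac12\hat s^TA\hat s$ on the plane $\hat s_3=0$ is $-\theta^2$. Thus $\hat q\ge-2\theta^2$ on this plane, while the scaled value of $c$ is $T\theta^2$. So (6) forces $\sigma T\le2$. By the choice of $K$, this gives $\alpha_2\Delta<\Delta_{\min}$, and hence $\Delta_{k+1}=\Delta_{\min}$.

In case (ii), assume $Wc_3\delta<1$. If all earlier steps were short, the value of $r$ at $x_{j(k)}$ exceeds its value at $x_k$ by less than $\delta^2$. By (13), both numerators in (5) are then positive for a long trial, so the trial is rejected. Thus no long trial is ever accepted. This proves the claim.

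**Step 6: the count.** We stop adding terms to $V$ after $\bar N$ iterations. Then $V$ is smooth and bounded, with $V'=O(\delta)$ and $V''=O(1)$. By (9), the reduced problem is solvable, and $r$ and $\lambda$ are uniformly bounded on its initial level set. Lemma 4(c) provides $L_0$.

For $k\le\bar N$, we have $\chi(x_k)\ge\theta\delta r_0/2$. By (13) and $r\le r_0$, at most $c_3\delta\bar N$ of the first $\bar N$ steps are long. Each other iteration reduces the radius from at least $\Delta_{\min}$ to $O(\delta)$, which takes $\Theta(\log(1/\delta))$ trials.

Finally, choose the smallest admissible $\delta$ with $\theta\delta r_0/2\ge\varepsilon$. Then $\delta=\Theta(\varepsilon)$, and (ii) implies $Wc_3\delta<1$ if $\kappa$ is large. □

### 4.3 The Cost of a Weaker Test

In the second construction, $\zeta$ changes sign at every step. The two directions nearly cancel in the variable $\xi$, and we can prescribe the remaining drift.

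**Lemma 5** *There are constants $K,L_0,\delta_0>0$, $S_0\in(0,1]$, $\bar u\in(0,S_0/3]$ and an index $k_0$, depending only on the parameters in (S.0), with the following property. Let $0<\delta\le\delta_0$, and let $S$ be smooth on $[-2\bar u,2\bar u]$ with $|S|\le S_0$ and $|S'|\le1$. Suppose that*
$$S>0\quad\text{and}\quad\delta^2S\ge\phi(2K^2\delta^2)\quad\text{on }[0,\bar u). \tag{14}$$
*Then some game (8) and starting point give an instance in $\mathcal P(L_0)$ such that:*

*(a) Apart from the free variables $y_3,y_4$, all level sets of $\Psi$ in $\Omega$ are bounded, and there is exactly one stationary point. This point is a solution and satisfies (2).*

*(b) For every $W$, the numbers $u_k:=\delta\xi_k$ lie in $[0,\bar u/2]$ for $k\le k_0$. As long as $u_k<\bar u$, we have $\chi(x_k)\ge\delta$, the first trial is accepted with $Ared/Pred\ge\rho_2$, and only $\xi$ and $\zeta$ change. If in addition $k\ge k_0$, then*
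$$u_{k+1}=u_k+\delta^2S(u_k),\qquad \zeta_{k+1}=-\zeta_k\in\{-\delta,\delta\}.$$

*Proof* **Step 1: the trial steps.** Put $K:=6\Delta_{\max}/\Delta_{\min}>6$ and
$$G(\xi,\zeta,\lambda):=\big(f_1(u),\ f_2(u)+\lambda,\ \sqrt K\zeta,\ 0\big)^T,\qquad u:=\delta\xi .$$
The curve $f=(f_1,f_2)$ is to be determined, and a dot denotes differentiation in $u$. Fix $f^0:=(1,f_2^0)$ with $0<f_2^0<\min\{\Delta_{\min},\sqrt{\eta/2}\}$.

Consider a point $(\xi,\delta z,0)$ with $|z|\le1$, where $f$ is near $f^0$ and $\dot f$ is bounded, and let $\delta$ be small. Then $\gamma=1$ and $\mu=C(\|f\|^2+K\delta^2z^2)^{1/2}$. Define
$$h:=-f^T\dot f,\qquad m:=\frac\mu{1+\mu},\qquad \varrho:=\frac K{K+\mu},\qquad \beta:=-\frac{f_1\dot f_1+mf_2\dot f_2}{\mu+\delta^2(\dot f_1^2+m\dot f_2^2)} .$$
The gradient is $g=(-\delta h,K\delta z,f_2)^T$. The unconstrained minimizer in the subproblem is
$$d=\Big(\delta\beta,\ -\delta\varrho z,\ -\frac{f_2+\delta^2\dot f_2\beta}{1+\mu}\Big)^T .$$
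It satisfies $\|d\|<\Delta_{\min}$ and $d_3<0$. Thus, for $\Delta\ge\Delta_{\min}$,
$$a=\delta\tau(h,-Kz,0)^T,\qquad b=\delta(\beta,-\varrho z,0)^T,\qquad c=\delta^2\tau(h^2+K^2z^2).$$
For a step $s=\delta(\hat s_1,\hat s_2,0)^T$, we have
$$q(s)=\delta^2\Big[-h\hat s_1+\tfrac12\delta^2\|\dot f\|^2\hat s_1^2+\tfrac K2\big((z+\hat s_2)^2-z^2\big)\Big]. \tag{15}$$
If $\ddot f$ and $\hat s_1$ are bounded, then also
$$Ared-Pred=O(\delta^4\hat s_1^2). \tag{16}$$

**Step 2: a differential equation for $f$.** Let $\tau=1$ and $z=\pm1$, and put $t:=(2-\varrho)/(K-\varrho)\in(0,1)$. We impose
$$th+(1-t)\beta=S,\qquad \big(h-\delta^2\|\dot f\|^2S\big)(h-S)=K(K-2). \tag{17}$$
The first equation says that $ta+(1-t)b=\delta(S,-2z,0)^T$. By (15), the second says that the derivative of $q$ along the segment vanishes at this point. Since $q$ is strictly convex on the segment, (17) implies
$$s=\delta(S,-2z,0)^T. \tag{18}$$

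Regard (17) as two equations for $\dot f\in\mathbb R^2$, with parameters $(f,S,\delta)$. At $(f^0,0,0)$, the map $\dot f\mapsto(h,\beta)$ is linear and invertible, because $f_1f_2\neq0$ and $m\ne1$. There the equations have the solution
$$h=\sqrt{K(K-2)},\qquad\beta=-\frac{th}{1-t}<0,$$
and their Jacobian in $(h,\beta)$ has determinant $-2h(1-t)\neq0$.

The implicit function theorem gives a smooth solution $\dot f=\mathcal H(f,S,\delta)$ on a compact neighbourhood of $(f^0,0,0)$. Since $K>6$, we can shrink this neighbourhood so that on it
$$h>0,\qquad \tfrac23K^2\le h^2\le K^2,\qquad\beta<0 .$$
Choose $S_0,\delta_0,\bar u$ small. Then the solution of
$$\dot f=\mathcal H(f,S(u),\delta),\qquad f(0)=f^0,$$
exists on $[-2\bar u,2\bar u]$ and stays in the neighbourhood. Its first two derivatives are bounded uniformly in $S$ and $\delta$.

**Step 3: extension, and proof of (a).** Write $f=R(\cos\vartheta,\sin\vartheta)$ with $R>0$ and $0<\vartheta<\pi/2$. Then $\dot R=-h/R<0$. Keep $f$ unchanged on $[-\bar u,\bar u]$. Outside this interval, use a fixed cut-off function to blend $\dot R$ and $\vartheta$ into the constants $\dot R(0)$ and $\vartheta(0)$, which they equal for $|u|\ge2\bar u$.

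This defines $f$ on $\mathbb R$, with uniformly bounded $\dot f$ and $\ddot f$, and with $\dot R$ bounded above by a negative constant. If $\bar u$ is small, the unique zero of $R$ lies beyond $2\bar u$.

A bound on $\|G\|$ bounds $f_1$ and $\zeta$, hence $u$, and hence $\lambda$. So the level sets are bounded as claimed, and Lemma 4(c) provides $L_0$.

A stationary point of the reduced problem has $\zeta=0$ and $\lambda=\max\{0,-f_2\}$. The derivative of $\Psi$ in $\xi$ is then $\delta R\dot R$ if $R\ge0$, and $\delta R\dot R\cos^2\vartheta(0)$ if $R<0$. Thus $R=0$, and the point is a solution. Near it, $(v,G,B^Tv+w)$ is an injective affine function of $(\xi,\zeta,v,\lambda,w)$, which gives (2). Together with Lemma 4(b), this proves (a).

**Step 4: the initial iterations.** Put $\tau_k:=\min\{1,\alpha_2^k\Delta_0/\Delta_{\max}\}$, and let $k_0$ be the first index with $\tau_{k_0}=1$. Note that $\tau_kK\ge6$. Define $z_{k_0}:=1$ and $z_k:=z_{k+1}/(1-\tau_kK)$ for $k<k_0$. We start at $(0,\delta z_0,0)$.

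Let $k<k_0$, and suppose that $u_k=O(\delta^2)$, $z=z_k$ and $\tau=\tau_k$. The value of $\beta$ differs by $O(\delta^2)$ from its value at $z=\pm1$, so it is still negative. By (15),
$$\delta^{-2}\nabla q(a)^T(b-a)=h(\tau h-\beta)-Kz_{k+1}^2\frac{\tau K-\varrho}{\tau K-1}+O(\delta^2)\ \ge\ 4K-\tfrac65K+O(\delta^2)>0 .$$
Hence $s=a$, and $-Pred\ge\delta^2\big(4K-K/2+O(\delta^2)\big)\ge\delta^2$.

Since $c\le2K^2\delta^2$ and $S\le1$, condition (14) implies (6). By (16), $Ared/Pred=1+O(\delta^2)\ge\rho_2$. Thus the next iteration has $z=z_{k+1}$ and $\tau=\tau_{k+1}$, and $u$ has increased by $O(\delta^2)$.

**Step 5: the remaining iterations.** For $k\ge k_0$ and $u_k<\bar u$, the first trial step is (18). By (15) and (16),
$$-Pred=\delta^2S\big(h+O(\delta^2)\big)\ge\delta^2S,\qquad Ared/Pred=1+O(\delta^2).$$
Again $c\le2K^2\delta^2$, so the trial is accepted and the radius stays at $\Delta_{\max}$. In both phases, $\chi(x_k)\ge\delta h\ge\delta$. □

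**Theorem 3** *Take the constants of Lemma 5, and let $W$ be arbitrary. If $0<\varepsilon\le\delta_0$ and $0<\phi(2K^2\varepsilon^2)\le S_0\varepsilon^2$, then some game (8) and starting point give an instance in $\mathcal P(L_0)$ with*
$$N(\varepsilon)\ge\frac{\bar u}{2\,\phi(2K^2\varepsilon^2)} .$$

*Proof* Apply Lemma 5 with $\delta=\varepsilon$ and the constant function $S=\phi(2K^2\varepsilon^2)/\varepsilon^2$. □

**Theorem 4** *Suppose that $\phi(c_0)=0$ for some $c_0>0$, or that (6) is omitted. For all parameter values, there is a game (8), satisfying Assumption 1 and (2), such that the following holds for every $W$.*

*(a) From a suitable starting point, $\Psi(x_k)$ decreases strictly and every step has $Ared/Pred\ge\rho_2$. The sequence $\{x_k\}$ is bounded and has exactly two accumulation points, neither of which is stationary.*

*(b) If the original test, or any test (6) with a positive function, is used instead, the method converges to a solution from every starting point.*

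*Proof* If (6) is omitted, set $\phi=0$ and $c_0=1$. Apply Lemma 5 with $2K^2\delta^2\le c_0$ and $S(u)=\bar u-u$. For $k\ge k_0$,
$$\bar u-u_{k+1}=(1-\delta^2)(\bar u-u_k).$$
So $u_k$ increases to $\bar u$ without reaching it, $\zeta_k$ alternates between $\pm\delta$, and $\chi(x_k)\ge\delta$ for all $k$. Every first trial is accepted, so omitting (6) produces the same run. This proves (a).

Part (b) follows from Theorem 1 and Lemmas 3, 4(a) and 5(a). □

We can now state the answer to the question from [8] in quantitative form.

**Corollary 1** *Fix the parameters, a finite $W$, a positive $\phi$ and a sufficiently large $L$. For all small $\varepsilon$,*
$$\frac1\kappa\Big(\frac1{\varepsilon^3}+\frac1{\phi(\kappa\varepsilon^2)}\Big)\le\sup_{\mathcal P(L)}N(\varepsilon)\le\kappa\Big(\frac1{\varepsilon^3}+\frac1{\phi(\varepsilon^2/\kappa)}\Big).$$
*For $\phi(c)=\sigma\min\{c,c^p\}$ with fixed $p\ge1$, and constants that may also depend on $p$,*
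$$\sup_{\mathcal P(L)} N(\varepsilon)=\Theta\big(\varepsilon^{-\max\{3,2p\}}\big),\qquad \sup_{\mathcal P(L)} N_{tr}(\varepsilon)=\Theta\big(\varepsilon^{-3}\log(1/\varepsilon)+\varepsilon^{-2p}\big).$$
*For $p=1$, these orders hold uniformly in $W\in\{0,1,\dots,\infty\}$.*

*Proof* Combine Theorems 1–3. If the hypothesis on $\phi$ in Theorem 3 fails, then $1/\phi(2K^2\varepsilon^2)=O(\varepsilon^{-2})$, and Theorem 2 alone gives the lower bound. □

## 5 An Example on the Local Rate

Test problem A11 [7] is the game in which two players minimize $(z_1-1)^2$ and $(z_2-\frac12)^2$, both subject to $z_1+z_2\le1$. In the variables $x=(z_1,z_2,\lambda_1,\lambda_2,w_1,w_2)$,
$$F=\big(2z_1-2+\lambda_1,\ 2z_2-1+\lambda_2,\ z_1+z_2-1+w_1,\ z_1+z_2-1+w_2,\ w_1\lambda_1,\ w_2\lambda_2\big).$$
The solution set is $X^*=\{x^*+tv:0\le t\le\frac12\}$, where
$$x^*:=(\tfrac12,\tfrac12,1,0,0,0)^T,\qquad v:=(1,-1,-2,2,0,0)^T .$$
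The error bound (2) holds at $x^*$. This follows from Hoffman's bound for the first four equations together with $w_1=0$.

**Theorem 5** *Let the parameters and $W$ be arbitrary, and let $\phi$ be positive. Every neighbourhood of $x^*$ contains a nonempty open set of starting points for which $x_k\to x^*$ and*
$$\inf_k\ 2^k\operatorname{dist}(x_k,X^*)>0 .$$
*In particular, the convergence is neither Q-superlinear nor R-superlinear.*

*Proof* The kernel of $J_*:=F'(x^*)$ is spanned by $v$, and $\|v\|^2=10$. Put $y:=x-x^*$, $\pi=\pi(x):=-v^Ty$, and
$$\mathcal C:=\{x\in\Omega:\ \|J_*y\|<\tfrac25\pi(x)\}.$$
This set is relatively open in $\Omega$. It contains $x^*+t(2e_4-v)$ for all $t>0$, since there $\pi=6t$ and $\|J_*y\|=2t$.

Write $y=-\pi v/10+y^\perp$ with $y^\perp\perp v$. The constraint $y_4\ge0$ gives $\|y^\perp\|\ge\pi/5$. Hence, on $\mathcal C$ near $x^*$, the quantities $\|y\|$, $\|J_*y\|$ and $\|F(x)\|$ are all of exact order $\pi$.

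The same holds for $\chi$. Indeed, the projection inequality with test point $x^*$ gives $g^Ty\le\chi(\|y\|+\|g\|)$, while $g^Ty=\|J_*y\|^2+O(\pi^3)$.

We now analyse one iteration from $x\in\mathcal C$ as $\pi\to0$.

*The trust-region step.* We have $F(x)=Jy+O(\pi^2)$ and $\mu=\Theta(\pi)$. Since $\|(J^TJ+\mu I)^{-1}J^T\|\le1/(2\sqrt\mu)$, the unconstrained minimizer $d$ in the subproblem satisfies
$$y+d=\mu(J^TJ+\mu I)^{-1}y+O(\pi^{3/2}).$$
Five eigenvalues of $J^TJ$ are bounded away from zero. The sixth is $O(\pi^2)$, and its eigenspace tends to the span of $v$. Therefore $y+d=-\pi v/10+o(\pi)$.

For radii bounded away from zero, the trust-region constraint is thus inactive, $s=O(\pi)$, and $Ared-Pred=O(\pi^3)$. By Lemma 1, all radii below a fixed constant give $-Pred\ge\sigma c\ge\sigma\tau\chi^2$. The first trial with such a radius is therefore accepted, if it is reached. So the accepted radius is bounded away from zero, and projecting gives
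$$y+b=\tfrac\pi{10}(2e_4-v)+o(\pi).$$
Consequently,
$$\pi(x+b)=\tfrac35\pi+o(\pi),\qquad \|J_*(y+b)\|=\tfrac15\pi+o(\pi). \tag{19}$$

*The gradient step.* From $\tau\le1$ and $\tau\le\Psi(x)/\|g\|^2$, we get $\|\tau g\|\le\sqrt{\Psi(x)}\le\frac{\sqrt2}5\pi+o(\pi)$. Moreover, $v^Tg=O(\pi^2)$ and $\|e_4-v/5\|^2=3/5$. Hence $|\tau g_4|\le0.22\,\pi$ for small $\pi$. Among the first four coordinates, the projection changes only the fourth, and raises it by at most $|\tau g_4|$. Thus
$$0.56\,\pi+o(\pi)\le\pi(x+a)\le\pi+o(\pi). \tag{20}$$

*The combined step.* Since $\pi(\cdot)$ is affine, (19) and (20) give $0.55\,\pi\le\pi(x+s)\le2\pi$. Since $q(s)\le q(b)$, (19) also gives
$$\|J_*(y+s)\|\le0.21\,\pi<\tfrac25\pi(x+s).$$
Hence there is $\bar\pi>0$ such that an iteration from $x\in\mathcal C$ with $\pi(x)\le\bar\pi$ stays in $\mathcal C$ and multiplies $\pi$ by a factor in $[0.55,2]$.

By Lemma 3, $\|F(x_k)\|\le\|F(x_0)\|$. Since $\|F\|=\Theta(\pi)$ on $\mathcal C$ near $x^*$, a start in $\mathcal C$ with sufficiently small $\pi(x_0)$ keeps $\pi(x_k)\le\bar\pi$ for all $k$. Theorem 1 and $\chi=\Theta(\pi)$ then give $x_k\to x^*$. Finally, $\pi\le0$ on $X^*$, so
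$$\operatorname{dist}(x_k,X^*)\ge\pi(x_k)/\sqrt{10}\ge0.55^k\,\pi(x_0)/\sqrt{10}. \qquad\square$$

## 6 Conclusions

The test on the predicted reduction can be weakened to any positive nondecreasing function without losing global convergence. It cannot be omitted or reduced to a sign test. Among power functions, and for fixed finite memory, the exponent $3/2$ is the largest that preserves the worst-case order $\varepsilon^{-3}$ of the original method. No memory length improves that order, whereas rescaling the gradient step does.

The hard games in Theorems 2 and 3 depend on $\varepsilon$, and Theorem 4 exhibits failure from one starting point. We have not determined whether the cubic lower bound persists when a relaxed test is combined with a memory much longer than $1/\varepsilon$.

## A Proofs of Lemmas 1 and 2

We use three standard facts; see [3]. The projection is nonexpansive. If $x\in\Omega$ and $p=P_\Omega(x+d)-x$, then $\|p\|^2\le d^Tp$. Finally, $\|P_\Omega(x-tg)-x\|\ge t\chi$ for $0<t\le1$.

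*Proof of Lemma 1* We have $\|g\|\le L^2$ and $\|g\|^2\le2L^2\Psi(x)$, which bounds $\gamma$ from below. The facts above give $c\ge\|a\|^2/\tau\ge\tau\chi^2$. Consequently,
$$-Pred\ge-q(a)\ge c-\tfrac12L^2\|a\|^2\ge(1-\tau L^2/2)c .$$
The last estimate follows from $\|F(x+s)-F(x)-Js\|\le\frac L2\|s\|^2$ and $\|s\|\le\max\{\|a\|,\|b\|\}\le\Delta_{\max}$. □

*Proof of Lemma 2* There is $\nu\ge\mu$ with $(J^TJ+\nu I)d=-g$. From $\|d\|\le\Delta\le\kappa_0\chi$ and $\chi\le\|g\|\le L^2$, we obtain
$$\nu\ge1/\kappa_0-L^2,\qquad\tau\le\kappa_0L^2/\Delta_{\max}. \tag{21}$$
Choose $\kappa_0$ so small that $\nu\ge\max\{1,L^2\}$, $L^2\kappa_0\le1/3$ and $\tau L^2\le2(1-\sigma)$. Then Lemma 1 gives $-Pred\ge\sigma c>0$, so (6) holds.

Put $u:=J^TJd$. Then $d=-(g+u)/\nu$ and $\|u\|\le\chi/3$. By nonexpansiveness,
$$\nu\|b\|\ge\nu\|P_\Omega(x-g/\nu)-x\|-\|u\|\ge\chi-\|u\|\ge2\|u\| .$$
Since $\|b\|^2\le d^Tb$, it follows that
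$$-g^Tb\ge\nu\|b\|^2-\|u\|\|b\|\ge\tfrac\nu2\|b\|^2 .$$
Now use $q(s)\le\min\{q(a),q(b)\}$ and $\|s\|\le\max\{\|a\|,\|b\|\}$ to get
$$-Pred\ge\min\Big\{\frac1\tau-\frac{L^2}2,\ \frac{\nu-L^2}2\Big\}\|s\|^2 .$$
By (21), the minimum becomes arbitrarily large as $\kappa_0\to0$. The last estimate of Lemma 1 then gives $Ared/Pred\ge\rho_1$. □
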